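# Near-Optimal Lower Bounds for Dominance and Consistency in CP-Nets with Few Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much can be saved over exhaustive search when testing dominance and consistency in binary, possibly cyclic CP-nets with complete tables and few parents per variable. We construct consistent nets with $n$ variables, each with at most two parents, in which a shortest improving sequence between two outcomes has length $2^{n-O(n^{2/3})}$. We also construct inconsistent nets of this kind in which every cycle is that long. With two parents, nondeterministic dominance testing needs $(1-o(1))n$ bits of memory in the worst case. This bound is unconditional and matches the obvious algorithm. Under the Strong Exponential Time Hypothesis, for every $\varepsilon>0$ there is a $k$ such that neither problem can be solved in time $O(2^{(1-\varepsilon)n})$ on nets with $k$ parents. All these results come from a simulation of space-bounded machines that spends $1+o(1)$ variables per bit of work tape.

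## 1. Introduction

A CP-net describes preferences over the assignments to a set of variables, called *outcomes*. For each variable, a table says which value is preferred given the values of its *parents* (Boutilier, Brafman, Domshlak, Hoos, & Poole, 2004). One outcome *dominates* another if it can be reached from it by improving one variable at a time. The net is *consistent* if no outcome dominates itself.

Goldsmith, Lang, Truszczyński, and Wilson (2008) proved that testing either property is PSPACE-complete. Their upper bounds come from exploring the graph on all outcomes. With $n$ binary variables, a shortest witness of dominance or of inconsistency has at most $2^n$ steps. A witness of dominance can be guessed with $n+O(\log n)$ bits of memory, and the whole graph can be searched in time $2^n\,\mathrm{poly}(n)$.

Their lower bounds leave much room for improving on this. The reductions double the number of variables to exclude cycles, add a variable for each planning action, and double the number again to complete the tables. The last step creates variables that depend on all the others. They leave open what happens with a bounded number of parents, or with tables in conjunctive form.

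There is also a reason to expect savings. With complete tables, each variable can be improved in half of all outcomes. It cannot simply be told to keep its value, and with few parents it sees almost nothing of the net. The usual remedy stores one bit in two or more variables that hold each other in place. If that were necessary, the true exponent would be a proper fraction of $n$.

We show that it is not necessary. A net with two parents per variable can simulate a machine with $s$ bits of memory and a short input using $s+O(s^{2/3})$ variables. The simulation preserves both reachability and the absence of cycles. It gives PSPACE-hardness in the two cases just mentioned, but our subject is the exponent, for which we obtain three results.

- With two parents, shortest witnesses of inconsistency, and of dominance in consistent nets, can have length $2^{n-O(n^{2/3})}$. Such lengths do not occur in consistent nets with one parent, or in two-parent nets with acyclic dependencies.
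- With two parents, no nondeterministic algorithm tests dominance with $n-n^{2/3}\log n$ bits, or inconsistency with $(1/2-\varepsilon)n$ bits.
- Under the Strong Exponential Time Hypothesis (SETH), the best base of the running time tends to 2, for both problems, as the bound on the number of parents grows.

Exponentially long improving sequences have been studied before, often as paths of asynchronous Boolean networks. Domshlak (2002) obtained distance $1.5^{n/2}$ with acyclic dependencies. Melliti, Regnault, Richard, and Sené (2016) obtained $2^{n/2}$ for monotone networks, with no bound on the number of parents. Constructions for local search with sparse constraints (Kaznatcheev, Cohen, & Jeavons, 2020; Kaznatcheev & Volgering, 2026) spend several variables on each doubling of the length. Incomplete tables can describe a Gray code through all outcomes, but Aracena et al. (2025) showed that a cyclic Gray code needs in-degree at least $\log n$. They also obtained a cycle of length $2^n-1$ with in-degree two when all variables are updated *simultaneously*. Our difficulty is that the order of updates is arbitrary.

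We borrow several tools. Two-rail signals and completion detection come from the theory of asynchronous circuits (Muller & Bartky, 1959; Varshavsky, 1990). Detecting one-directional errors by a checksum is due to Berger (1961), and our checksum is the weighted sum of Varshamov and Tenengolts (1965). The memory bound uses delayed diagonalization (Seiferas, Fischer, & Meyer, 1978; Žák, 1983).

After the definitions in Section 2, we build a dense but leaky memory in Section 3 and a controller for it in Section 4. Section 5 combines them, and Section 6 derives the lower bounds.

## 2. CP-Nets with Few Parents

All variables take values in $\{0,1\}$, and logarithms are to base 2.

**Definition 1 (CP-net)** *A CP-net assigns to each variable $x$ a Boolean function $f$ of the other variables, which gives the preferred value of $x$. We write $x\leftarrow f$. The* parents *of $x$ are the variables on which $f$ depends. In a* $k$-parent net*, each variable has at most $k$ parents and its table is listed explicitly.*

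In the notation of Goldsmith et al., $p^+(x)=f$ and $p^-(x)=\neg f$. Our nets are therefore locally consistent and locally complete.

**Definition 2** *A variable $x\leftarrow f$ is* unstable *in an outcome if $x\ne f$. A* run *(or improving sequence) is a sequence of outcomes, each obtained from the previous one by flipping an unstable variable. Its length is the number of flips. We write $\alpha\prec\beta$ if a run of positive length leads from $\alpha$ to $\beta$. Such a run is a* cycle *if $\alpha=\beta$, and a net is* consistent *if it has no cycle.*

A variable or formula *rises* when it changes from 0 to 1, and *falls* when it changes back. We write $\rho(f)$ for the number of rises of $f$ in a given run. A run is *closed on* some variables and formulas if each of them has the same value at both ends. Their values can then be read cyclically.

**Lemma 1** *Let $x\leftarrow f$. Between any two flips of $x$, the value of $f$ changes. If a run is closed on $x$ and $f$, then $\rho(x)\le\rho(f)$.*

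*Proof:* The formula $f$ is false when $x$ falls and true when $x$ rises. □

The following bounds explain why we need two parents and cyclic dependencies. Counting flips in this way is standard (Boutilier et al., 2004).

**Proposition 1** *In a two-parent net on $n$ variables with an acyclic dependency graph, every run has length $O(1.62^n)$. In a consistent one-parent net, every run has length at most $n^2$.*

*Proof:* By Lemma 1, a variable flips at most once more than its parents do together. In the first case, the $i$th variable in a topological order thus flips at most $F_i$ times, where $F_i=1+F_{i-1}+F_{i-2}$ and $F_0=F_{-1}=0$.

In the second case, consider a dependency cycle. A flip on it makes one variable stable and toggles the stability of the next. The possible sets of unstable variables on the cycle are exactly those whose size has one fixed parity. If this parity is odd, one instability can circulate forever. If it is even and the cycle has at least three variables, two can. So each dependency cycle has two variables and even parity, and it permits at most one flip. Hence every variable flips at most $n$ times. □

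## 3. Storing Information in Pending Flips

We store a bit in whether a variable is unstable. A *row* consists of *cells* $x_0,\dots,x_m$ with the tables

$$x_j\leftarrow x_{j+1}\oplus u_j\qquad(0\le j\le m),$$

where $x_{m+1}$ stands for 0. The variables $u_j$ are the *controls* of the row, and $x_0$ is its *output*. Different rows may share controls. In this section the controls are operated from outside.

Let $\tau_j=x_j\oplus x_{j+1}\oplus u_j$. When $\tau_j=1$, the cell $x_j$ is unstable, and we say that position $j$ holds a *token*. Flipping $x_j$ removes this token and, if $j\ge1$, toggles $\tau_{j-1}$. Flipping $u_j$ toggles $\tau_j$. For fixed controls, the values of the cells correspond bijectively to the vectors $(\tau_0,\dots,\tau_m)$.

The *content* of the row is $(\tau_1,\dots,\tau_m)$. For $d\in\{0,1\}^m$ put

$$\Sigma_j(d)=\sum_{i\ge j}d_i,\qquad W(d)=\sum_{j=1}^m\Sigma_j(d)=\sum_{j=1}^m j\,d_j .$$

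We call $W(d)$ the *weight* of $d$. We write $d\sqsubseteq d'$ if $\Sigma_j(d)\le\Sigma_j(d')$ for all $j$. Clearly,

$$d\sqsubseteq d'\ \text{ and }\ d\ne d'\quad\Longrightarrow\quad W(d)<W(d').\tag{1}$$

**Example 1** *Let $m=2$. Flipping $x_2$ turns the content $(0,1)$ into $(1,0)$, and the content $(1,1)$ into $(0,0)$. So tokens can drift and cancel. In both cases the weight drops.*

**Definition 3 (Round)** *A* round *of a collection of rows starts with all controls at 0. Some controls, said to be* selected*, rise one after another, and later fall one after another. The others stay at 0. Throughout, unstable cells may flip. The output of every row is required to flip at least once.*

From the point of view of one row, a round is *open$(j)$* if its selected controls are exactly $u_0,\dots,u_j$. It is *idle* if it is open$(0)$, and it is a *wait* if none of its controls is selected. For $d\in\{0,1\}^m$ we define two sequences of rounds.

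- **Write$(d)$** has stages $j=m,\dots,1$. Stage $j$ consists of open$(j)$, then $j$ waits, then one more round. That round is a wait if $d_j=0$, and idle otherwise.
- **Read$(d)$** has stages $j=1,\dots,m$. Stage $j$ consists of open$(j-1)$, then $j$ waits, then one more round. That round is a wait if $d_j=1$, and idle otherwise.

Reading verifies a guess $d$. If the guess claims too much, the output cannot make the required flips.

**Lemma 2** *The following hold for every row.*

*(i) While $u_1,\dots,u_m$ do not flip, the content can only decrease in $\sqsubseteq$.*

*(ii) After Write$(d)$, the content is $\sqsubseteq d$.*

*(iii) If Read$(d)$ is completed, then the content at its start was $\sqsupseteq d$.*

*(iv) Whatever the order in which the selected controls flip, the cells can be flipped so that an idle round leaves the row unchanged, Write$(d)$ leads from any state to content $d$ with $\tau_0=0$, and Read$(d)$ is completed from any state with content $d$.*

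*Proof:* For $1\le j\le m+1$, let $T_j$ be the current number of tokens at positions $\ge j$. A flip of $x_i$ changes $T_j$ by 0 or $-2$ if $i>j$, by $-1$ if $i=j$, and not at all if $i<j$. So $T_j$ can increase only when a control $u_i$ with $i\ge j$ flips. This proves (i).

Next we claim that $j+1$ consecutive waits strictly decrease $T_j$, for $1\le j\le m$. At their start there are at most $j$ tokens below position $j$. Each flip of $x_0$ decreases that number, and only a flip of $x_j$ can increase it. Since $x_0$ flips at least $j+1$ times, $x_j$ must flip. The claim follows.

(ii) We show by downward induction that $T_j\le\Sigma_j(d)$ from the end of stage $j$ to the end of the write. After the round open$(j)$ we have $T_j\le T_{j+1}+1\le\Sigma_{j+1}(d)+1$. If $d_j=0$, the claim lowers this bound by one. Later stages select only controls below $j$.

(iii) We show by downward induction that $T_j\ge\Sigma_j(d)$ at the start of stage $j$. At the end of that stage, $T_j\ge T_{j+1}\ge\Sigma_{j+1}(d)$. During the stage $T_j$ does not increase, and by the claim it decreases if $d_j=1$. This completes the induction. Earlier stages do not increase $T_j$ either, so the bound holds at the start of the read.

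(iv) A cell $x_i$ is unstable either just before or just after any flip of $u_i$. So in open$(j)$ we have two opportunities to flip each of $x_0,\dots,x_j$. We can give these cells any values while flipping $x_0$ at least once. In particular, an idle round can change nothing, and open$(j)$ can put tokens on all positions $0,\dots,j$ without changing higher positions. We begin each stage in this way.

In a wait we take the lowest token, at position $i$ say, and flip $x_i,\dots,x_0$. This removes that token and no other. The first $j$ waits of stage $j$ then empty the positions below $j$. In a write, the last round leaves $\tau_j=d_j$. In a read, it finds a token at position $j$ whenever it needs one. □

## 4. Controllers

We now need a net that operates the controls and forces the outputs to flip. Consistency concerns all outcomes, so this net must behave correctly on every cycle, with no assumption of a proper start. We arrange that a clock variable can rise no more often than each of a number of checks succeeds, and that no check can succeed twice in one clock period. Then no check is ever skipped.

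### 4.1 Testers and Joins

For literals $S$ and $E$, the *tester* $\mathsf T(S,E)$ consists of three new variables:

$$r\leftarrow E\wedge\neg g,\qquad g\leftarrow S\vee h,\qquad h\leftarrow g\wedge r .$$

Its output is $h$. It is *ready* when $(r,g,h)=(0,1,0)$.

**Lemma 3** *When $h$ falls after having risen, the tester becomes ready. Between a moment when it is ready and the next rise of $h$, there are moments at which $S$ is false, $E$ is true, and $S$ is true, in this order. Hence $\rho(h)\le\rho(S)$ in every run closed on $S,E,r,g,h$.*

*Proof:* When $h$ rises, $g=1$, and $g$ cannot fall while $h=1$. So $h$ can then fall only with $r=0$, which makes the tester ready. Before $h$ rises from a ready state, $r$ must rise, at a moment when $E$ is true and $g=0$. Before that moment $g$ has fallen, with $S$ false. After it $g$ must rise while $h=0$, with $S$ true. □

For variables $S_1$ and $S_2$, the *join* $\mathsf J(S_1,S_2)$ consists of five new variables. Two of them have the tables

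$$g\leftarrow S_1\vee h,\qquad h\leftarrow g\wedge h',$$

and the other three, $(r',g',h')$, form the tester $\mathsf T(S_2,\neg g)$. The output is $h$.

**Lemma 4** *In a run closed on $S_1$, $S_2$ and the variables of the join, $\rho(h)\le\min\{\rho(S_1),\rho(S_2)\}$. If $S_1=S_2=1$, the five variables can go from all 0 to all 1. If $S_1=S_2=0$, they can go from all 1 to all 0.*

*Proof:* Repeat the values periodically. Consider a rise of $h$ at time $t_1$, its next fall at $t_2$, and its next rise at $t_3$. We have $g=1$ throughout $[t_1,t_2]$. So $h'=0$ at $t_2$, whereas $h'=1$ at $t_1$ and $t_3$. With Lemma 3, this gives $\rho(h)\le\rho(h')\le\rho(S_2)$.

Now apply Lemma 3 between the last fall of $h'$ before $t_2$ and its next rise. It gives a moment in $(t_1,t_3)$ with $g=0$, necessarily after $t_2$. Thus $g$ falls and rises again in $(t_2,t_3)$, where $h=0$. So $S_1$ rises in that interval, and $\rho(h)\le\rho(S_1)$.

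For the last two statements, use the orders $r',g',h',g,h$ and $r',h',h,g,g'$. □

### 4.2 Mapping Controllers to CP-Nets

**Definition 4 (Controller)** *Let $k\ge2$. A* $k$-controller *for a collection of rows consists of a circuit of binary AND gates and NOT gates, and a set of clauses of at most $k$ literals over its wires. The inputs include an* old *and a* new *copy of each bit of a* register*, and one input for each control. The* size *is the number of inputs, gates and clauses.*

*A* move *is an assignment to the inputs that satisfies the clauses. An* execution *is a sequence of moves together with a sequence of consecutive rounds, one for each move. The new register value of each move is the old value of the next, and each round selects the controls that its move sets to 1.*

We build a net from the rows and a controller. It has a clock variable $c$, whose table is given last. Along the way we list *demands*, each of which is a set of one or two formulas.

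1. *Wires.* Each input or AND gate $a$ has two variables, its *rails*:
$$a^0\leftarrow c\wedge\neg a^1,\qquad a^1\leftarrow c\wedge\neg a^0 .$$
We demand $\{a^0,a^1\}$. A NOT gate exchanges the names of two rails. Each control is identified with the rail $a^1$ of its input.

2. *Gates and clauses.* For a gate $o=a\wedge b$ we demand
$$\{o^0\vee a^1\},\qquad\{o^0\vee b^1\},\qquad\{o^1,\ a^0\vee b^0\}.$$
For a clause we demand the single formula obtained by replacing each literal $a$ by $a^1$ and each literal $\neg a$ by $a^0$.

3. *Register.* Consider a register bit with old copy $a$ and new copy $b$. For $e\in\{0,1\}$ we add
$$y^e\leftarrow b^e\wedge\neg c,\qquad z^e\leftarrow y^e\wedge c,$$
and demand $\{c\wedge\neg y^e\}$ and $\{c\vee z^e\}$. We also demand $\{z^0\wedge a^0,\ z^1\wedge a^1\}$.

4. *Outputs.* For the output $x_0$ of each row we add the testers $\mathsf T(\neg c,x_0)$ and $\mathsf T(\neg c,\neg x_0)$. For each of them we demand $\{h\}$, where $h$ is its output.

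5. *Enforcement.* Each formula $\varphi$ of each demand has a *probe* $\pi\leftarrow\varphi$. The $i$th demand has a variable $\delta_i$ whose table is the disjunction of its probes. Put $H_1=\delta_1$, and for $i\geq 2$ let $H_i$ be the output of a join $\mathsf J(H_{i-1},\delta_i)$. With $H$ the last of these, we set
$$c'\leftarrow H,\qquad c\leftarrow c'.$$

The probes of clauses have at most $k$ parents, and all other variables have at most two. The number of variables other than cells is at most an absolute constant times the sum of the controller's size and the number of rows.

For a register value $p$ and cell values $\mathbf x$, we define the *rest outcome* $\langle p,\mathbf x\rangle$. In it the cells are $\mathbf x$, we have $c'=1$, and the testers of item 4 are ready. For each register bit, $y^e=1$ exactly when that bit of $p$ is $e$. All other variables are 0. Every formula of every demand is false in a rest outcome.

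**Proposition 2** *The net has the following properties.*

*(i) If a nonempty execution leads from $(p,\mathbf x)$ to $(p',\mathbf x')$, then $\langle p,\mathbf x\rangle\prec\langle p',\mathbf x'\rangle$.*

*(ii) Suppose a run of length $\ell$ leads from $\langle p,\mathbf x\rangle$ to $\langle p',\mathbf x'\rangle$. Then one can go from $(p,\mathbf x)$ to $(p',\mathbf x')$ by flips of unstable cells with all controls at 0, followed by an execution of at most $\ell$ rounds. Either part may be empty.*

*(iii) A cycle of length $\ell$ yields an execution of between 1 and $\ell$ rounds that ends with the register and cell values with which it began.*

*Proof:* (i) It is enough to carry out one move and its round. During the round, we raise the variable $r$ of each tester of item 4 at a moment when its literal $x_0$ or $\neg x_0$ is true. There is such a moment because $x_0$ flips. The other flips are made in this order.

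- Raise $c$. Lower $c'$, and lower $g$ in each tester of item 4. For each register bit, with old value $e$, raise $z^e$ and lower $y^e$.
- For each wire $a$, with value $e$, raise $a^e$. Interleave this with the flips of cells as the round prescribes. Each demand of items 1–3 now has a true formula. Raise its probe.
- Lower $c$. For each register bit, with new value $e$, raise $y^e$. Lower the rails while finishing the round, and lower the variables $z^e$.
- In each tester of item 4, raise $g$, $h$ and the probe of $h$. Then lower $r$ and $h$.
- Raise all $\delta_i$, then the joins in order (Lemma 4), then $c'$. All demanded formulas are false by now. Lower the probes, the $\delta_i$, and the joins in order.

This reaches the required rest outcome.

Before proving (ii) and (iii), we check that $c$ flips in every cycle. Suppose it is constant. If $c=0$, rails can only fall. If $c=1$, any flip in a pair of rails makes both stable. So all rails are constant on the cycle. By Lemma 1, so are all $y^e$ and $z^e$, and the cells $x_m,\dots,x_0$ in turn. In each tester of item 4, $h$ is constant by Lemma 3, and then $g$ and $r$ are constant by Lemma 1. The probes and the $\delta_i$ follow. In each join in turn, $h$ and $h'$ are constant by Lemmas 3 and 4, and hence so are $g$, $g'$ and $r'$. Finally $c'$ is constant. So nothing flips, a contradiction.

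We now treat (ii) and (iii) together. In (iii), rotate the cycle so that its first flip is a rise of $c$. Let $K=\rho(c)$. Cut the run just before each rise of $c$. This gives a *prelude*, which is empty in (iii), followed by $K$ *periods*. Each period has a *high phase*, with $c=1$, and then a *low phase*, with $c=0$.

Say that a demand *scores* once for each rise of one of its formulas. The run is closed on all demanded formulas and all variables of item 5. By Lemmas 1 and 4,

$$K\le\rho(c')\le\rho(H)\le\rho(\delta_i)\le\sum_{\varphi\text{ in demand }i}\rho(\varphi).\tag{2}$$

No demand of items 1–3 scores in the prelude, since $c$, the rails and the $z^e$ stay at 0 there. So (2) implies:

$(*)$ *If a demand of items 1–3 scores at most once in each period, then it scores exactly once in each period.*

*Wires.* A pair of rails makes at most one flip in a high phase, and cannot rise in a low phase. By $(*)$, it makes exactly one rise in each period. A rise is possible only from $(0,0)$, so each period starts, and hence also ends, with both rails at 0. Thus exactly one rail $a^e$ rises in the high phase and falls in the low phase, and the other stays at 0. We call $e$ the value of $a$ in that period.

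*Gates and clauses.* A disjunction of rails therefore rises at most once in a period, and does so exactly when one of these rails does. By $(*)$, the values in each period satisfy all clauses. For a gate $o=a\wedge b$, they also satisfy $o\Rightarrow a$ and $o\Rightarrow b$. It follows that $o^1$ and $a^0\vee b^0$ cannot both rise in one period. By $(*)$ one of them does, so $o=a\wedge b$. Each period thus defines a move.

*Register.* The variable $y^e$ cannot rise in a high phase, so $c\wedge\neg y^e$ rises at most once in a period. By $(*)$, $y^e=0$ whenever $c$ falls. Hence $y^e=1$ at the end of a period only if the new value of the bit in that period is $e$.

The variable $z^e$ cannot rise in a low phase, so $c\vee z^e$ can rise only at the first flip of a period. By $(*)$, $z^e=0$ at the start of every period. The formula $y^e\wedge c$ is true only on an initial part of the high phase. So $z^e$ rises at most once in a period, and only if $y^e=1$ at its start.

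Consequently $\{z^0\wedge a^0,\ z^1\wedge a^1\}$ scores at most once in a period. By $(*)$ it does score, so $y^e=1$ at the start of a period in which the old value is $e$. Consecutive moves therefore agree on the register. In (iii), so do the last move and the first. In (ii), no $y^e$ rises in the prelude, so the first old value is $p$ and the last new value is $p'$. If $K=0$, the same fact gives $p=p'$.

*Outputs.* Consider a tester $\mathsf T(\neg c,E)$ of item 4. By (2), its output rises at least $K$ times. We apply Lemma 3, using the initial ready state in (ii) and reading cyclically in (iii). It gives at least $K$ disjoint intervals, each of which starts with $c=1$, ends with $c=0$, and contains a moment when $E$ is true. As $c$ falls exactly $K$ times, each interval contains exactly one fall of $c$, and hence no rise. So each period contains one of these intervals. Taking $E=x_0$ and $E=\neg x_0$, we see that $x_0$ flips in every period.

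Each period is thus a round with the controls selected by its move. This proves (ii) and (iii). □

## 5. Mapping Space-Bounded Machines to CP-Nets

A *machine* is a nondeterministic Turing machine with a read-only binary input and a fixed number of work tapes over $\{0,1\}$. Here each work tape has a prescribed length, and all tapes have end markers. A *configuration* consists of the state, the head positions and the work tapes. The *configuration graph* contains all configurations, whether reachable or not.

**Theorem 1** *There is an absolute constant $A$ with the following property. Fix a machine $M$ and an integer $k\ge2$. For work tapes of total length $s\ge2$ and an input $w$ with $|w|\le s^2$, there is a $k$-parent net with $n$ variables, where*

$$s\le n\le s+O(s^{2/3})+\frac{A\,|w|}{k\log s},$$

*and an injective map $\gamma\mapsto[\gamma]$ from configurations to outcomes, such that:*

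*(i) For $\gamma\ne\gamma'$, we have $[\gamma]\prec[\gamma']$ if and only if $M$ can go from $\gamma$ to $\gamma'$. No run from $[\gamma]$ to $[\gamma']$ is shorter than a shortest such computation.*

*(ii) The net is consistent if and only if the configuration graph has no cycle. No cycle of the net is shorter than a shortest cycle of that graph.*

*A single algorithm, given $M$, $k$, $w$ and the tape lengths, writes the net using $O(\log s)$ bits of memory. It can likewise write $[\gamma]$ when the work tapes of $\gamma$ are all zero. The constants hidden by $O$ depend only on $M$ and $k$.*

*Proof:* Let $m=\lceil s^{1/3}\rceil$. We use $m$ *banks* of $m$ rows each. The rows of a bank share $u_1,\dots,u_m$, and each row has its own $u_0$. This gives $2m^2$ controls and $m^2(m+1)=s+O(s^{2/3})$ cells. The contents of the rows will be the work tapes, concatenated and padded with zeros. The weight of a bank is the sum of the weights of its rows.

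The shared controls are used in a way that does not depend on the word being read or written. So the rows of a bank can read, or write, different words at the same time.

*The controller.* The register holds the state and head positions of $M$, a program counter, a *checksum* for each bank, and a *buffer* of $m^2$ bits. It also has $O(1)$ bits of notes for the scanned symbols and the chosen transition. A *visit* to a bank has four parts.

1. In one round, fill the buffer with a guess whose weight equals the checksum of the bank.
2. Apply Read to the rows of the bank, with the words in the buffer.
3. In one round, inspect or modify the buffer, and store its resulting weight as the checksum of the bank.
4. Apply Write to the rows of the bank, with the words in the buffer.

Rows that are not being read or written are idle. One step of $M$ is simulated by the following *schedule*, which has a fixed number of rounds.

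- Visit all banks, noting the scanned bits.
- In one round, look up the scanned input symbol and choose an applicable transition.
- Visit all banks again, overwriting the scanned bits.
- In one round, update the state and heads, and clear the buffer and notes.

The program counter runs cyclically through the schedule. No move is allowed if the counter, the state or a head position is invalid, or if a transition is to be chosen and none applies. A unit clause on the output of the circuit imposes all these rules.

*Size.* Counters and positions have $O(\log s)$ bits, so their arithmetic takes polylogarithmically many gates. Accessing the checksums takes $O(m\log m)$ gates. Selecting a column or a bit of the buffer, updating the buffer, and checking the controls take $O(m^2)$ gates. To compute the weight, we count the ones in each column by a tree of adders with $O(m)$ gates. We then form the weighted sum of the $m$ counts with $O(m\log^2m)$ gates. The total is $O(m^2)$.

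It remains to look up the input. Cut $w$, padded if necessary, into *blocks* of $\lceil\log m\rceil$ bits, and group the blocks into *lines* of $k-1$. Let $w_{l,i}$ be block $i$ of line $l$. The number of lines is $L\le1+6|w|/(k\log s)$.

The circuit guesses the scanned block on additional inputs and takes the scanned bit from the guess. It computes a wire $\lambda_l$ saying that the input head is in line $l$. For each $i<k$ and each possible block $\sigma$, it computes a wire $\mu_{i,\sigma}$ saying that the head is in the $i$th block of its line and the guess is $\sigma$. The clauses

$$\neg\lambda_l\vee\mu_{1,w_{l,1}}\vee\dots\vee\mu_{k-1,w_{l,k-1}}\qquad(1\le l\le L)$$

hold exactly when the guess is right or the head is on an end marker. These clauses and the decoder for the $\lambda_l$ have size at most an absolute constant times $L$. The rest of the lookup takes $O(m)$ gates.

We apply the mapping of Section 4.2 to this controller, which gives the bound on $n$. All parts are regular arrays of gates and tables, and can be generated with $O(\log s)$ bits of counters.

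Let $[\gamma]$ be the following rest outcome. The rows contain the tapes of $\gamma$ and have $\tau_0=0$. The register has the state and heads of $\gamma$, correct checksums, a cleared buffer and notes, and the counter at the start of the schedule. If the tapes are all zero, so are the cells and checksums.

*From computations to runs.* By Lemma 2(iv) and Proposition 2(i), each step of $M$ from $\gamma$ to $\gamma'$ gives $[\gamma]\prec[\gamma']$.

*From runs to computations.* A run of length $\ell$ from $[\gamma]$ to $[\gamma']$ gives an execution as in Proposition 2(ii). Because of the program counter, it consists of at most $\ell$ whole schedules.

Call the words of the most recent Write to a bank its *intended* content. At the start, the intended contents are the tapes of $\gamma$. Outside the visits to a bank, its checksum is the weight of its intended content. By Lemma 2(i)–(iii), at the start of each read we have, in every row of the bank,

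$$\text{guess}\ \sqsubseteq\ \text{actual content}\ \sqsubseteq\ \text{intended content}.$$

The guess and the intended content have the same total weight, so they are equal by (1). Hence each schedule performs a step of $M$ on the intended contents.

The computation ends in a configuration with the state, heads and checksums of $\gamma'$. The actual contents at the end are the tapes of $\gamma'$. They are $\sqsubseteq$ the intended contents and have the same weight in each bank. By (1), that configuration is $\gamma'$. This proves (i).

A cycle of length $\ell$ gives an execution as in Proposition 2(iii). Repeat it periodically in both directions. Its length is that of $j$ schedules, for some $1\le j\le\ell$. Every visit to a bank is now preceded by another, so intended contents are defined and match the checksums. The same argument shows that each schedule performs a step of $M$. The configuration repeats after $j$ steps, which proves (ii). □

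## 6. Lower Bounds for Dominance and Consistency

The *initial* configuration of a machine has the start state, zero work tapes and all heads at the left. To *increment* a tape, a machine rewinds its head and then moves right, turning ones into zeros until it can turn a zero into a one. If it reaches the end marker instead, the tape *overflows*. This routine terminates from any configuration.

We use three modifications of machines. The last two adapt the counter and the return action of Goldsmith et al. (2008, Section 3.1).

- *Clean-up.* On accepting, the machine rewinds and erases its work tapes, rewinds all heads, and stops in a new final state. Acceptance becomes reachability of one configuration with zero tapes. No cycle is created.
- *Timer.* After each step, the machine increments an extra tape, and it halts if that tape overflows. The resulting configuration graph has no cycle.
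- *Restart.* After the clean-up, the machine returns to its start state. If there was no cycle before, every new cycle passes through the whole clean-up and then through the initial configuration. So there is a cycle if and only if the machine accepts.

### 6.1 Length of Improving Sequences

**Theorem 2** *There is a constant $C$ such that, for every sufficiently large $n$:*

*(i) some consistent two-parent net on $n$ variables has outcomes $\alpha\prec\beta$ for which every run from $\alpha$ to $\beta$ has length at least $2^{n-Cn^{2/3}}$;*

*(ii) some inconsistent two-parent net on $n$ variables has no cycle of length less than $2^{n-Cn^{2/3}}$.*

*Proof:* Consider a machine with empty input that repeatedly increments a tape of $s$ bits. If it halts on overflow, its configuration graph has no cycle, and it takes at least $2^s$ steps to halt from the initial configuration. If it continues after an overflow, the graph has a cycle, and every cycle passes through all $2^s$ tape contents.

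Apply Theorem 1 to these two machines with $k=2$ and $s=\lceil n-Cn^{2/3}\rceil$. For large enough $C$, the nets have at most $n$ variables. Pad them with isolated variables. □

### 6.2 Memory

A machine *uses $S$ bits* on an input if, in every computation, the visited parts of its binary work tapes have total length at most $S$. For two-parent nets, guessing a run recognizes dominance with $n+O(\log n)$ bits and inconsistency with $2n+O(\log n)$ bits.

**Theorem 3** *(i) No nondeterministic machine recognizes dominance in two-parent nets on $n$ variables using $n-n^{2/3}\log n$ bits for all large $n$.*

*(ii) Let $\varepsilon>0$. No nondeterministic machine recognizes inconsistency of two-parent nets, or dominance in two-parent nets that are promised to be consistent, using $(1/2-\varepsilon)n$ bits for all large $n$.*

*Proof:* (i) Suppose that $B$ is such a machine. For a machine $N$ with two work tapes, let $\mathrm{Acc}(N,s,t)$ be the statement that $N$ accepts the input $(N,s,t)$ with tapes of lengths $s$ and $\lceil\sqrt s\rceil$. The numbers $s$ and $t$ are written in binary. Clean-up and Theorem 1 turn this statement into an equivalent two-parent dominance instance $I(N,s,t)$.

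We define a machine $D$ with two work tapes. On input $(N,s,t)$ it acts as follows, rejecting if it runs out of space.

- If $s<t$, it simulates $B$ on $I(N,s+1,t)$. It keeps the visited parts of the work tapes of $B$ side by side on its first tape. On its second tape it keeps their boundaries and the head positions, and recomputes each input bit when $B$ needs it.
- If $s=t$, it decides $\mathrm{Acc}(N,s_0,t)$, where $s_0=\lfloor t^{1/3}\rfloor$, by the deterministic algorithm of Savitch (1970). It accepts if and only if the statement is false.

Now fix $N=D$, take $t$ large, and let $s_0\le s<t$. The inputs have length $O(\log s)$, so $I(D,s+1,t)$ has $n$ variables with $s\le n\le s+O(s^{2/3})$. On this instance $B$ uses at most

$$s+O(s^{2/3})-s^{2/3}\log s\le s$$

bits. The bookkeeping takes $O(\log s)\le\sqrt s$ bits. So the simulation fits, and $\mathrm{Acc}(D,s,t)\Leftrightarrow\mathrm{Acc}(D,s+1,t)$.

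For $s=t$, Savitch's algorithm needs $O(s_0^2)=O(t^{2/3})$ bits, so it fits too. Hence $\mathrm{Acc}(D,t,t)\Leftrightarrow\neg\mathrm{Acc}(D,s_0,t)$. This contradicts the preceding equivalences.

(ii) Before forming $I(N,s,t)$, give $N$ a timer of $s+2\lceil\sqrt s\rceil$ bits, and then add the clean-up. For $N=D$ and $s,t$ as above, the timer can count beyond the number of configurations, so acceptance is unchanged. The net is now consistent. If we also add a restart, the net is inconsistent exactly when $N$ accepts. In both cases $n\le2s+O(s^{2/3})$, so $(1/2-\varepsilon)n\le s$ for large $s$. The rest of the proof is the same. □

### 6.3 Time

SETH states that for every $\varepsilon>0$ there is a $q$ such that satisfiability of $q$-CNF formulas on $v$ variables cannot be decided in time $2^{(1-\varepsilon)v}\,\mathrm{poly}(v)$ (Impagliazzo & Paturi, 2001).

We also use the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001). For all $q$ and $\eta>0$, there is a $\Delta$ such that any $q$-CNF formula on $v$ variables can be written as a disjunction of at most $2^{\eta v}$ such formulas, each with at most $\Delta v$ clauses. This takes time $2^{\eta v}\,\mathrm{poly}(v)$.

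**Theorem 4** *Assume SETH. For every $0<\varepsilon<1$ there is a $k$ such that no deterministic algorithm decides consistency of $k$-parent nets on $n$ variables in time $O(2^{(1-\varepsilon)n})$. The same holds for dominance in $k$-parent nets that are promised to be consistent.*

*Proof:* Take the $q$ that SETH provides for $\varepsilon/2$, and sparsify with $\eta=\varepsilon/4$. Each resulting formula has an encoding $w$ with $|w|\le\Delta'v\log v$, where $\Delta'$ depends only on $\varepsilon$.

Let $M$ be the following deterministic machine. It has an assignment tape of $v$ bits, and a scratch tape and a timer of $O(\log v)$ bits each. In each pass it clears the two short tapes, rewinds its heads, and evaluates $w$ on the current assignment. The evaluation runs under the timer, which is long enough for it, and never writes on the assignment tape. If the formula is true, $M$ accepts and cleans up. Otherwise it increments the assignment, halting on overflow.

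Each part of a pass terminates from any configuration, and each full pass increases the assignment. So the configuration graph has no cycle. By Theorem 1, satisfiability of $w$ is equivalent to a dominance query in a consistent $k$-parent net. With a restart, it is equivalent to inconsistency of a $k$-parent net. Both nets are built in polynomial time, and they have

$$n\le v+o(v)+A\Delta'v/k$$

variables. Fix $k\ge\max\{2,\,2A\Delta'/\eta\}$, so that $n\le(1+\eta)v$ for large $v$. An algorithm as in the statement would decide the original formula in time

$$2^{\eta v}\,2^{(1-\varepsilon)(1+\eta)v}\,\mathrm{poly}(v)\le2^{(1-\varepsilon/2)v}\,\mathrm{poly}(v),$$

contrary to the choice of $q$. □

## 7. Concluding Remarks

Restricting a cyclic CP-net to two parents per variable does not lower the leading term in the exponent of its shortest witnesses, or in the memory needed to test dominance. In particular, any method that certifies dominance or inconsistency by listing flips takes time $2^{n-o(n)}$ on some two-parent nets.

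In Theorem 4 the number of parents depends on $\varepsilon$, and we have not derived the same bound from SETH for two parents. Theorem 1 does give other evidence. An $O(2^{(1-\varepsilon)n})$ algorithm for two-parent dominance would decide acceptance for every nondeterministic machine with $s\ge|w|$ bits of memory in time $2^{(1-\varepsilon+o(1))s}$.

Three further questions are left. The memory needed to recognize inconsistency is only located between $(1/2-o(1))n$ and $(2+o(1))n$. The term $n^{2/3}$ comes from balancing the buffer against the controls, and may not be the best possible. Finally, our controls and clock have many children. It would be interesting to know whether Theorem 2 still holds when the number of children is bounded too.
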